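# A CONVERSE TO THE SUBDOMAIN EIGENVALUE BOUND FOR DEFLATION AND BALANCING ON PLANAR GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deflation and balancing with one constant vector per subdomain are usually analyzed through the first nontrivial Neumann eigenvalue of each subdomain. For $k$ subdomains the least of these local eigenvalues cannot exceed the global eigenvalue $\lambda_{k+1}$, and for discontinuous coefficients it can be far smaller. We prove a converse. Let $A$ be a symmetric $n\times n$ matrix with nonpositive off-diagonal entries and nonnegative row sums, and let $M$ be a positive diagonal matrix. If the graph of $A$ is planar, then for all $1\le r<n$ and $0<\varepsilon\le1$ the unknowns can be divided into at most $(1+\varepsilon)r$ connected subdomains, and a remainder attached to the Dirichlet boundary, so that every local eigenvalue is at least $c\,\lambda_{r+1}(M^{-1}A)$. The constant $c>0$ is very small, but it depends only on $\varepsilon$. A bound of this kind holds on a class of graphs, for all such $A$ and $M$, if and only if the class excludes a fixed minor. It fails for three-dimensional porous media, where a factor of order $r$ can be lost even with about $n/(16r)$ subdomains. For arbitrary graphs, $r$ subdomains suffice with a loss of $O(r^7\log^2n)$, independent of the coefficients.

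**Key words.** deflation, balancing, Neumann bracketing, weighted Poincaré inequality, graph partitioning, porous media flow

**AMS subject classifications.** 65F10, 65N55, 05C50, 05C83

## 1. Introduction.

Discretizations of the pressure equation $-\operatorname{div}(\sigma\nabla p)=f$ lead to symmetric positive definite systems

$$Ax=b.$$

If the grid is fine or the permeability $\sigma$ has large jumps, a simple preconditioner $M$ leaves small eigenvalues in $M^{-1}A$, and the conjugate gradient method converges slowly. Two remedies are deflation [17, 6] and balancing [14]. For a matrix $Z$ of full column rank they use the operators

$$P_D=I-AZE^{-1}Z^T,\qquad P_B=P_D^TM^{-1}P_D+ZE^{-1}Z^T,\qquad E=Z^TAZ.$$

Nabben and Vuik [15, Theorem 2.8] showed that the spectrum of $P_BA$ arises from that of $M^{-1}P_DA$ by changing each zero to one. Both methods therefore depend on the same choice, that of $Z$.

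Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M^{-1}A$. Deflation of the first $r$ eigenvectors gives the effective condition number $\lambda_n/\lambda_{r+1}$, but these vectors are dense. A cheap alternative is to take the indicator vectors of $k$ subdomains. The standard estimate for this choice is local. One removes all couplings between the subdomains and computes the first nontrivial Neumann eigenvalue of each. If $\gamma$ is the least of these numbers, then

$$\kappa_{eff}(M^{-1}P_DA)\le\frac{\lambda_n}{\gamma}\qquad\text{and}\qquad\gamma\le\lambda_{k+1}. \tag{1.1}$$

Estimates of the first type are due to Nicolaides [17] and to Frank and Vuik [6]. A similar local quantity measures the quality of an aggregate in algebraic multigrid [16]. The second inequality is classical Neumann bracketing.

For discontinuous $\sigma$, the size of $\gamma$ depends on how the subdomains lie in the medium. In layered media the layers suggest the choice [21], and the porous media experiment in [15] uses vectors of this kind. Pechstein and Scheichl [19] proved local bounds independent of the contrast under a quasi-monotonicity condition on $\sigma$. For general media one usually fixes the subdomains and adds local eigenvectors to $Z$ [7, 20]. Here we ask whether good subdomains always exist, and whether their number can be close to the minimum that (1.1) allows.

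We consider matrices $A$ with nonpositive off-diagonal entries and nonnegative row sums, and diagonal $M$. For planar graphs the answer is yes. We prove that for every $r$ and $0<\varepsilon\le1$ there are

$$k\le(1+\varepsilon)r\quad\text{connected subdomains with}\quad\gamma\ge c(\varepsilon)\,\lambda_{r+1}. \tag{1.2}$$

A remainder attached to the Dirichlet boundary needs no deflation vector and satisfies the same bound. Nothing is assumed about the size or the arrangement of the coefficients. Statement (1.2) is stronger than a bound on the effective condition number, because it holds for each subdomain after all its couplings to the others have been removed.

We also determine where such a statement is true. A bound of the form (1.2) holds on a class of graphs, for all $A$ and $M$ as above, exactly when the class excludes some fixed minor. For the seven-point stencil we give a medium in which $\gamma\le15\lambda_{r+1}/r$ for every choice of fewer than $n/(16r)$ subdomains. For arbitrary graphs we obtain at most $r$ subdomains with a loss of $O(r^7\log^2n)$.

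The closest earlier results come from spectral graph theory. For the normalized Laplacian of any graph, Oveis Gharan and Trevisan [18, Theorem 1.5] found a partition into at most $r$ sets with inner conductance at least of order $\lambda_{r+1}/r^2$. They also control the outer conductance. By Cheeger's inequality their theorem gives local eigenvalues of order $\lambda_{r+1}^2/r^4$. The square is a serious loss here, since $\lambda_{r+1}$ decreases with the mesh size and may decrease with the contrast. Lee, Oveis Gharan, and Trevisan [12] constructed disjointly supported vectors with small Rayleigh quotients, which is the corresponding converse for Dirichlet bracketing. Kwok et al. [11] used higher eigenvalues to approximate one given vector by a step function. These last two results give no lower bound for local Neumann eigenvalues.

The proof of (1.2) has two steps. First, convex duality provides edge capacities for which Cheeger's inequality loses only a constant. Second, we show that recursive bisection with minimum cuts controls the boundary of a subdomain in terms of its number of neighbors, whatever the depth of the recursion. Several tools are borrowed. Flow–metric duality and test vectors built from random partitions are used for eigenvalue bounds in [4, 8, 12]. Cheeger inequalities with adapted edge weights appear in [3], and the improvement of a cut by a maximum flow in [1].

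Section 2 fixes the notation. The capacities are constructed in section 3 and the subdomains in section 4. Section 5 contains the counterexamples.

## 2. Local and global eigenvalues.

In this section we define the local eigenvalues and collect the known results that we need.

### 2.1. Notation and known results.

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. It may be singular unless stated otherwise. The matrix $M=\operatorname{diag}(m_1,\dots,m_n)$ has positive diagonal entries.

The graph $G$ of $A$ has the vertex set $V=\{1,\dots,n\}$ and an edge $pq$ of weight $a_{pq}=-A_{pq}$ whenever $p\ne q$ and $A_{pq}\ne0$. Five-point finite volumes and linear elements on nonobtuse triangulations of a plane domain give such matrices with planar $G$, for every positive scalar $\sigma$.

We represent the Dirichlet boundary by an extra vertex $0$. If row $p$ has a positive sum, we join $p$ to $0$ by an edge whose weight $a_{p0}$ is that sum. The extended graph is called $G^+$, and it need not be planar. Vectors are extended by $v_0=0$. For $P\subseteq V\cup\{0\}$ put

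$$\mathcal E_P(v)=\sum_{\text{edges }pq\text{ with }p,q\in P}a_{pq}(v_p-v_q)^2 .$$

Then $v^TAv=\mathcal E_{V\cup\{0\}}(v)$.

For numbers $w_p$ on the vertices, $w(S)$ is their sum over $S$. For numbers $u_e$ on the edges, $u(S,T)$ is their sum over the edges between the disjoint sets $S$ and $T$. The sum over all edges of $G^+$ leaving $S$ is $u(\partial S)$.

DEFINITION 2.1. *Let $\beta\ge1$. The graph $G$ is $\beta$-decomposable if, for all nonnegative edge lengths and every $\Delta>0$, there is a random partition of $V$ with the following properties in the shortest path distance. Every part has diameter at most $\Delta$. For each $p\in V$, with probability at least $1/2$, the ball of radius $\Delta/\beta$ about $p$ lies in the part containing $p$.*

A minor of $G$ is a graph obtained by deleting vertices and edges and contracting edges. Planar graphs do not have the complete graph $K_5$ as a minor.

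LEMMA 2.2.

(a) *A graph without a $K_s$ minor is $O(s^2)$-decomposable.*

(b) *Every graph with $n\ge2$ vertices is $O(\log n)$-decomposable.*

(c) *There is a number $\delta=\delta(s)$ such that every simple graph with $k$ vertices and no $K_s$ minor has at most $\delta k$ edges. For planar graphs one can take $\delta=3$.*

Part (a) is proved in [9, 5] and stated in [12, Theorem 2.5]. For (b) see [2, 10], and for (c) see [13]. In (a) and (b), edges of length zero are contracted first and components are treated separately.

### 2.2. The subdomain bound.

DEFINITION 2.3. *A decomposition with $k$ subdomains is a partition $V=\Omega_0\cup\Omega_1\cup\dots\cup\Omega_k$ in which only the remainder $\Omega_0$ may be empty. Its local eigenvalues are the largest $\gamma_i\in[0,\infty]$ such that, for all $v$,*

$$\mathcal E_{\Omega_0\cup\{0\}}(v)\ge\gamma_0\sum_{p\in\Omega_0}m_pv_p^2,\qquad
\mathcal E_{\Omega_i}(v)\ge\gamma_i\min_{\alpha\in\mathbb R}\sum_{p\in\Omega_i}m_p(v_p-\alpha)^2\quad(i\ge1).$$

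*We put $\gamma=\min_i\gamma_i$ and let $Z$ consist of the indicator vectors of $\Omega_1,\dots,\Omega_k$.*

For $i\ge1$, $\gamma_i$ is the second eigenvalue of the Neumann problem on $\Omega_i$. It is infinite if $\Omega_i$ is a single vertex, and $\gamma_0$ is infinite if $\Omega_0$ is empty. If $\gamma>0$, every subdomain is connected and every component of $\Omega_0$ is joined to the vertex $0$.

The next proposition is the known bound (1.1). We include the short proof.

PROPOSITION 2.4. *Every decomposition with $k<n$ subdomains satisfies $\gamma\le\lambda_{k+1}$. If $A$ is positive definite, the nonzero eigenvalues of $M^{-1}P_DA$ lie in $[\gamma,\lambda_n]$.*

*Proof.* Adding the local inequalities gives $v^TAv\ge\gamma\min_y\|v-Zy\|_M^2$ for all $v$. If $Z^TMv=0$, the minimum equals $v^TMv$. The Courant–Fischer theorem gives the first claim.

For positive definite $A$ we have $v^TP_DAv=\min_y\|v-Zy\|_A^2$. This is at most $v^TAv$. By the inequality above, it is at least $\gamma\,v^TMv$ if $Z^TMv=0$. The null space of $P_DA$ is the range of $Z$, so the second claim follows. $\square$

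## 3. From eigenvalues to capacities.

In this section we turn the number $\lambda_{r+1}$ into information about cuts. We assume that $G$ is $\beta$-decomposable, that $1\le r<n$, and that $\lambda_{r+1}>0$. We also fix $0<\eta<1$.

Let $\varphi^{(1)},\dots,\varphi^{(r)}$ be $M$-orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$. Define

$$\nu_p=m_p\sum_{i=1}^r\bigl(\varphi_p^{(i)}\bigr)^2\quad(p\in V),\qquad\nu_0=1 .$$

Then $\nu(V)=r$.

LEMMA 3.1. *If $v$ vanishes outside $S\subseteq V$, then $v^TAv\ge\lambda_{r+1}(1-\nu(S))\,v^TMv$.*

*Proof.* Expansion in eigenvectors gives

$$v^TAv\ge\lambda_{r+1}\Bigl(v^TMv-\sum_{i=1}^r(v^TM\varphi^{(i)})^2\Bigr).$$

By the Cauchy–Schwarz inequality on $S$, the sum is at most $\nu(S)\,v^TMv$. $\square$

Every component of $G^+$ has $\nu$-weight at least one. For the component of $0$ this holds by definition. For any other component, apply the lemma to its indicator vector.

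Now give the edges of $G^+$ lengths $\ell_e\ge0$, and let $d$ be the shortest path distance in $G^+$. By the preceding remark, the radii

$$R_p=\min\bigl\{t\ge0:\ \nu(\{q:d(p,q)\le t\})\ge1-\eta\bigr\} \tag{3.1}$$

are finite. They satisfy $R_0=0$ and $|R_p-R_q|\le\ell_{pq}$ on every edge. Put

$$Q(\ell)=\sum_{pq:\ R_p+R_q>0}\frac{a_{pq}\,\ell_{pq}^2}{R_p+R_q}.$$

LEMMA 3.2. *For all nonnegative edge lengths,*

$$\eta\,\lambda_{r+1}\sum_{p\in V}m_pR_p\le960\,\beta^2Q(\ell).$$

*Proof.* Let $d_G\ge d$ be the distance in $G$. For each $\Delta\in\{2^j:j\in\mathbb Z\}$ take a random partition as in Definition 2.1. For each of its parts $P$ define a vector $g=g^{\Delta,P}$ by

$$g_p=\max\bigl\{0,\ \min\{R_p-\Delta,\ 8\Delta-R_p,\ \beta\,d_G(p,V\setminus P)\}\bigr\},\qquad p\in V,$$

where the distance to the empty set is infinite. If $g_p>0$, then $p\in P$ and $\Delta<R_p<8\Delta$. In particular only finitely many $\Delta$ matter. Moreover,

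$$0\le g_p\le4\Delta\qquad\text{and}\qquad|g_p-g_q|\le\beta\ell_{pq}\ \text{ on every edge of }G^+. \tag{3.2}$$

For an edge $p0$ the last bound follows from $g_p\le R_p\le\ell_{p0}$.

If $g_p>0$, the support of $g$ lies within distance $\Delta<R_p$ of $p$. By (3.1) its $\nu$-weight is less than $1-\eta$. Lemma 3.1 therefore gives

$$\eta\,\lambda_{r+1}\sum_{\Delta,P}\frac{g^TMg}{\Delta}\le\sum_{\Delta,P}\frac{g^TAg}{\Delta}. \tag{3.3}$$

We first consider the left-hand side. For $R_p>0$ choose $\Delta$ with $2\Delta\le R_p<4\Delta$. With probability at least $1/2$, the part containing $p$ gives $g_p\ge\Delta$, and hence $g_p^2/\Delta\ge R_p/4$. So the expectation of the sum on the left is at least $\frac18\sum_pm_pR_p$.

For the right-hand side fix an edge $pq$ and write $\ell=\ell_{pq}$. At most three vectors $g$ are nonzero at a given vertex, so at most six contribute to this edge. For each of them $0<R_p+R_q\le16\Delta+\ell$. By (3.2),

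$$(R_p+R_q)(g_p-g_q)^2\le16\Delta\,(\beta\ell)^2+\ell\,(\beta\ell)(4\Delta)\le20\,\Delta\beta^2\ell^2 .$$

Thus the right-hand side of (3.3) is always at most $120\beta^2Q(\ell)$. Taking expectations proves the lemma. $\square$

The dual form of Lemma 3.2 is the main result of this section.

THEOREM 3.3. *Let $\mu=\eta\lambda_{r+1}/(4000\beta^2)$. There are capacities $u_e\ge0$ on the edges of $G^+$ and weights $w_p>0$ on $V$ such that*

$$w_p\ge\mu m_p+\sum_{e\ni p}\frac{u_e^2}{a_e}\qquad\text{for all }p\in V, \tag{3.4}$$

$$u(\partial S)\ge\bigl(1-\eta-\nu(S)\bigr)\,w(S)\qquad\text{for all }S\subseteq V. \tag{3.5}$$

*Proof.* A flow $f$ assigns nonnegative amounts to the simple paths of $G^+$ that start in $V$. Paths without edges are allowed. Let $f_e$ be the total amount on the paths through $e$. Let $\mathcal F$ be the convex cone of triples $(u,w,f)$ with $u\ge0$ and $w\ge0$ such that, for each $p\in V$,

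- the paths starting at $p$ carry the total amount $(1-\eta)w_p$;
- for each vertex $q$, the paths from $p$ to $q$ carry at most $\nu_qw_p$.

It suffices to find a triple in $\mathcal F$ that satisfies (3.4) and $f_e\le u_e$ for all $e$. Indeed, of the flow starting at $p\in S$, at most $\nu(S)w_p$ ends in $S$. The rest crosses the boundary of $S$, and summation over $p\in S$ gives (3.5).

Suppose that there is no such triple. Consider all pairs of vectors $(y,z)$ for which some triple in $\mathcal F$ satisfies

$$\mu m_p+\sum_{e\ni p}\frac{u_e^2}{a_e}-w_p\le y_p,\qquad f_e-u_e\le z_e\qquad\text{for all }p\text{ and }e.$$

These pairs form a nonempty convex set that does not contain the origin and is closed under increasing any coordinate. Separation from the origin gives vectors $\omega\ge0$ and $\ell\ge0$, not both zero, such that

$$\sum_{p\in V}\omega_p\Bigl(\mu m_p+\sum_{e\ni p}\frac{u_e^2}{a_e}-w_p\Bigr)+\sum_e\ell_e(f_e-u_e)\ge0\qquad\text{on }\mathcal F. \tag{3.6}$$

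Let $R_p$ be the radii (3.1) for the lengths $\ell$.

Fix $p\in V$. Take $u=0$, $w_p=t$, and all other weights zero. By (3.1), the required flow can be sent along shortest paths to vertices within distance $R_p$ of $p$. Then $\sum_e\ell_ef_e\le tR_p$. Letting $t\to\infty$ in (3.6) yields $\omega_p\le R_p$. In particular $\ell\ne0$, since otherwise all $R_p$, and hence all $\omega_p$, would vanish.

Next take $w=0$ and $f=0$. Using $\omega_p\le R_p$ and $R_0=0$, we obtain

$$\sum_{pq}\Bigl(\ell_{pq}u_{pq}-(R_p+R_q)\frac{u_{pq}^2}{a_{pq}}\Bigr)\le\mu\sum_{p\in V}m_pR_p\qquad\text{for all }u\ge0 .$$

Hence $R_p+R_q>0$ whenever $\ell_{pq}>0$, and so $Q(\ell)>0$. Choose $u_{pq}=a_{pq}\ell_{pq}/(2(R_p+R_q))$ on these edges and zero on the others. With Lemma 3.2 we get

$$\frac14Q(\ell)\le\mu\sum_{p\in V}m_pR_p\le\frac{960}{4000}\,Q(\ell),$$

which is a contradiction. $\square$

By (3.5), a set whose boundary capacity is small compared with its weight must have $\nu$-weight close to one or larger. Since $\nu(V)=r$, there cannot be many more than $r$ disjoint sets of this kind.

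## 4. Choosing the subdomains.

From now on we put $w_0=\infty$. For $h>0$ we call a set $P\subseteq V\cup\{0\}$ *$h$-expanding* if

$$u(S,P\setminus S)\ge h\min\{w(S),w(P\setminus S)\}\qquad\text{for all }S\subseteq P. \tag{4.1}$$

We first show that such sets have large local eigenvalues. The proof is the usual Cheeger argument, combined with (3.4).

LEMMA 4.1. *Suppose that (3.4) holds and that $\Omega_0\cup\{0\},\Omega_1,\dots,\Omega_k$ are $h$-expanding. Then $\gamma\ge h^2\mu/2$.*

*Proof.* Let $P$ be one of these sets. Let $z\ge0$ be a vector on $P$ whose support $S$ satisfies $0\notin S$ and $w(S)\le w(P\setminus S)$. Apply (4.1) to the level sets $\{p:z_p^2>t\}$ and integrate over $t>0$. With the Cauchy–Schwarz inequality and (3.4) this gives

$$h\sum_{p\in S}w_pz_p^2\le\sum_{\text{edges }pq\text{ in }P}u_{pq}|z_p^2-z_q^2|\le\mathcal E_P(z)^{1/2}\Bigl(2\sum_{p\in S}w_pz_p^2\Bigr)^{1/2}.$$

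Therefore

$$\mathcal E_P(z)\ge\frac{h^2}2\sum_{p\in S}w_pz_p^2\ge\frac{h^2\mu}2\sum_{p\in S}m_pz_p^2 .$$

Given $v$, let $\alpha=0$ if $0\in P$. Otherwise let $\alpha$ be a median of $v$ on $P$ with respect to $w$. The last inequality applies to the positive and to the negative part of $v-\alpha$. Their energies add up to at most $\mathcal E_P(v)$, which proves the lemma. $\square$

### 4.1. Recursive bisection.

The following procedure is defined for any capacities $u_e\ge0$ and weights $w_p>0$. The symbol $\triangle$ denotes the symmetric difference.

BISECTION ALGORITHM with threshold $h$.

Start with the single part $V\cup\{0\}$. While some part $P$ is not $h$-expanding, do the following.

1. Choose $S_0\subseteq P\setminus\{0\}$ that violates (4.1).
2. Choose $S\subseteq P\setminus\{0\}$ that minimizes $u(S,P\setminus S)+h\,w(S\triangle S_0)$.
3. Replace $P$ by $S$ and $P\setminus S$.

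Step 1 is possible because (4.1) is symmetric in $S$ and $P\setminus S$. In step 2, the value at $S_0$ is less than $h\min\{w(S_0),w(P\setminus S_0)\}$. The value at the empty set is $h\,w(S_0)$, and the value at $P$, if $P$ is admissible, is $h\,w(P\setminus S_0)$. So both new parts are nonempty, and the algorithm terminates.

THEOREM 4.2. *Let $\Omega$ be a part at any stage of the algorithm, with $0\notin\Omega$. If $\Omega$ is adjacent in $G^+$ to $j$ other parts of that stage, then*

$$u(\partial\Omega)\le(2^j-1)\,h\,w(\Omega).$$

*Proof.* Let $\Omega=P_0\subset P_1\subset\dots\subset P_t=V\cup\{0\}$ be the parts that have contained $\Omega$. Thus $P_{i+1}$ was split into $P_i$ and $T_i=P_{i+1}\setminus P_i$.

In that split, moving $\Omega$ from $P_i$ to $T_i$ gives another admissible choice in step 2. The move changes the capacity of the cut by $u(\Omega,P_i\setminus\Omega)-u(\Omega,T_i)$. It increases the second term by at most $h\,w(\Omega)$. By minimality,

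$$u(\Omega,T_i)\le u(\Omega,P_i\setminus\Omega)+h\,w(\Omega)=:\theta_i .$$

Consequently $\theta_{i+1}=\theta_i+u(\Omega,T_i)\le2\theta_i$. Moreover, $\theta_{i+1}=\theta_i$ unless $T_i$ is adjacent to $\Omega$. The sets $T_i$ are disjoint, and each is a union of current parts. Hence at most $j$ of them are adjacent to $\Omega$, and $\theta_t\le2^j\theta_0$. The result follows from $\theta_0=h\,w(\Omega)$ and $\theta_t=u(\partial\Omega)+h\,w(\Omega)$. $\square$

The depth $t$ does not enter this bound. In a planar graph most connected parts have few neighbors, so the bound can be combined with (3.5).

### 4.2. Planar graphs and graphs with an excluded minor.

We can now prove the main result. The planar case is contained in the case $s=5$.

THEOREM 4.3. *For every integer $s\ge3$ and every $0<\varepsilon\le1$ there is a constant $c=c(s,\varepsilon)>0$ with the following property. Let $A\in\mathbb R^{n\times n}$ be symmetric with nonpositive off-diagonal entries and nonnegative row sums, and suppose that its graph has no $K_s$ minor. Let $M$ be a positive diagonal matrix and let $1\le r<n$. Then there is a decomposition with at most $(1+\varepsilon)r$ connected subdomains such that*

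$$\gamma\ge c\,\lambda_{r+1}(M^{-1}A).$$

*Proof.* If $\lambda_{r+1}=0$, take $\Omega_0=V$. Otherwise take $\beta$ and $\delta$ from Lemma 2.2(a) and (c), and put

$$\eta=\frac\varepsilon8,\qquad J=\Bigl\lceil\frac{8\delta}\varepsilon\Bigr\rceil,\qquad h=2^{-J}\eta .$$

Run the bisection algorithm with the capacities and weights of Theorem 3.3. Denote the final parts by $\Omega_0\cup\{0\},\Omega_1,\dots,\Omega_k$. All of them are $h$-expanding, so Lemma 4.1 gives

$$\gamma\ge\frac{h^2\mu}2=c\,\lambda_{r+1},\qquad c=\frac{\eta^3\,4^{-J}}{8000\,\beta^2}. \tag{4.2}$$

It remains to bound $k$. Since $\gamma>0$, the sets $\Omega_1,\dots,\Omega_k$ are connected in $G$. Delete $\Omega_0$ and contract each of them to a vertex. The resulting simple graph is a minor of $G$, so it has at most $\delta k$ edges. At most $2\delta k/J\le\varepsilon k/4$ of its vertices have degree $J$ or more.

Each of the other subdomains $\Omega_i$ is adjacent to at most $J$ parts, counting $\Omega_0\cup\{0\}$. By (3.5) and Theorem 4.2,

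$$\bigl(1-\eta-\nu(\Omega_i)\bigr)\,w(\Omega_i)\le u(\partial\Omega_i)\le\eta\,w(\Omega_i).$$

Hence $\nu(\Omega_i)\ge1-\varepsilon/4$. Summing over these subdomains gives

$$r=\nu(V)\ge\Bigl(1-\frac\varepsilon4\Bigr)^2k\ge\Bigl(1-\frac\varepsilon2\Bigr)k\ge\frac k{1+\varepsilon}.\qquad\square$$

The construction does not require a search through all cuts. Written with edge variables, the conditions on $(u,w,f)$ in the proof of Theorem 3.3 form a system of linear and convex quadratic inequalities of polynomial size. Step 2 of the algorithm is a minimum cut problem with one source and one sink. Finally, it is enough to split those parts whose local eigenvalue is below $h^2\mu/2$, because Theorem 4.2 holds at every stage. For such a part, the proof of Lemma 4.1 shows that a level set of the local eigenvector can serve as $S_0$.

Theorem 4.3 shows that counting subdomains and counting small eigenvalues are equivalent up to constants.

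COROLLARY 4.4. *For $\tau>0$ let $N(\tau)$ be the number of eigenvalues of $M^{-1}A$ below $\tau$. Let $k(\tau)$ be the least number of subdomains in a decomposition with $\gamma\ge\tau$. Under the assumptions of Theorem 4.3,*

$$N(\tau)\le k(\tau)\le(1+\varepsilon)\,N(\tau/c).$$

*Proof.* The first inequality follows from Proposition 2.4. For the second, put $r=N(\tau/c)$. If $r=0$, take $\Omega_0=V$. If $r=n$, take single vertices as subdomains. Otherwise apply Theorem 4.3. $\square$

For the two preconditioners we obtain the following.

COROLLARY 4.5. *In Theorem 4.3 let $A$ be positive definite and $(1+\varepsilon)r<n$, and let $c$ be given by (4.2). Then the subdomain vectors satisfy*

$$\kappa_{eff}(M^{-1}P_DA)\le\frac{\lambda_n}\gamma\le\frac1c\,\frac{\lambda_n}{\lambda_{r+1}} .$$

*If $M=\operatorname{diag}(A)$, the last expression also bounds $\kappa(P_BA)$.*

*Proof.* The first claim follows from Proposition 2.4. For $M=\operatorname{diag}(A)$ we have $1\le\lambda_n\le2$, so the interval $[c\lambda_{r+1},\lambda_n]$ contains $1$. By [15, Theorem 2.8], recalled in section 1, it contains the spectrum of $P_BA$. $\square$

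The number $\gamma$ can be checked one subdomain at a time. It does not involve the couplings between different subdomains. For fixed $M$, the deflation bound therefore remains valid with the same $Z$ if these couplings are weakened in any way that keeps $A$ positive definite. If $G$ is planar, the graph of $E$ is planar as well, and $E$ has at most $7k$ nonzero entries.

### 4.3. General graphs.

In a general graph the subdomains may have many neighbors. We then replace the recursion by one minimization. Its combinatorial content is close to [18, Theorem 1.5]. The linear dependence on $\lambda_{r+1}$ comes from Theorem 3.3.

THEOREM 4.6. *Let $A$ and $M$ be as in section 2.1, let $G$ be $\beta$-decomposable, and let $1\le r<n$. There is a decomposition with at most $r$ connected subdomains such that*

$$\gamma\ge\frac{\lambda_{r+1}}{256000\,\beta^2(r+1)^7}.$$

*Here $\beta=O(1)$ for planar graphs and $\beta=O(\log n)$ for all graphs.*

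*Proof.* As before we may assume $\lambda_{r+1}>0$. Apply Theorem 3.3 with $\eta=1/(2(r+1))$ and put $h=\eta/(2(r+1)^2)$. Among all partitions of $V\cup\{0\}$ into possibly empty sets $P_0,\dots,P_{r+1}$ with $0\in P_0$, choose one that minimizes

$$\sum_{i<j}u(P_i,P_j)-h\sum_{i<j}\min\{w(P_i),w(P_j)\}.$$

Let $i\ge1$ and $j\ne i$. Moving all of $P_i$ into $P_j$ lowers the first sum by $u(P_i,P_j)$ and the second by at most $(r+1)w(P_i)$. Hence $u(P_i,P_j)\le h(r+1)w(P_i)$. Summation over $j$ gives $u(\partial P_i)\le\eta\,w(P_i)/2$.

One of the sets $P_1,\dots,P_{r+1}$ has $\nu(P_i)\le r/(r+1)=1-2\eta$. For this set (3.5) gives $u(\partial P_i)\ge\eta\,w(P_i)$. It must therefore be empty.

Now move any $S\subseteq P_j\setminus\{0\}$ into this empty set. The first sum grows by $u(S,P_j\setminus S)$. The second grows by at least $\min\{w(S),w(P_j\setminus S)\}$, because

$$\min\{y,t\}+\min\{z,t\}\ge\min\{y+z,t\}\qquad\text{for }y,z,t\in[0,\infty].$$

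By minimality, every $P_j$ is $h$-expanding. Lemma 4.1 completes the proof. $\square$

## 5. Counterexamples.

We show that neither the surplus of subdomains nor the assumption on the graph can be dropped from Theorem 4.3.

### 5.1. A star.

Let $A$ be the Laplacian of a star with $r$ leaves and unit weights, and let $M=I$. Then $\lambda_{r+1}=r+1$. Consider a decomposition with at most $r$ subdomains and $\gamma>0$. Its remainder is empty, since all row sums vanish. So some subdomain has at least two vertices. That subdomain is again a star, and its local eigenvalue is at most $2$. Thus with only $r$ subdomains a factor $(r+1)/2$ can be lost, even on a tree.

### 5.2. A three-dimensional porous medium.

We use cell-centered finite volumes on unit cubes. Adjacent cells are coupled by $a_{pq}=2\sigma_p\sigma_q/(\sigma_p+\sigma_q)$. The top boundary carries a Dirichlet condition, so $a_{p0}=2\sigma_p$ in the top layer. The rest of the boundary carries a Neumann condition. We take $M=\operatorname{diag}(A)$.

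THEOREM 5.1. *For all $r\ge1$ and $k\ge1$ there is a permeability field on a grid of $2(k+1)\times2r\times4$ cells such that every decomposition with at most $k$ subdomains satisfies*

$$\gamma\le\frac{15}r\,\lambda_{r+1}.$$

*Proof.* The medium consists of two crossing families of channels with a leak at each crossing. Let $t$ be large. For $1\le i\le r$ and $1\le j\le k+1$ define the following.

- The lower channel $X_i$ consists of all cells $(\,\cdot\,,2i,1)$ and has $\sigma=t^3$.
- The $j$th upper channel consists of all cells $(2j,\,\cdot\,,3)$. It has $\sigma=t^2$ in the cells $q_j=(2j,1,3)$ and $(2j,2,3)$, and $\sigma=t$ in its other cells.
- The leak $(2j,2i,2)$ has $\sigma=1$.

All remaining cells have $\sigma=1/t$. Let $Y_j$ be the $j$th upper channel together with the $r$ leaks below it. The asymptotic notation below refers to $t\to\infty$ with $r$ and $k$ fixed.

The sets $X_i$ and $Y_j$ are joined by one edge, of weight less than $2$. All other edges leaving these sets, and all edges to $0$, have weight $O(1/t)$. On $X_i$ we have $t^3\le m_p=O(t^3)$. The cells with $\sigma=t^2$ have $t^2\le m_p=t^2+O(t)$. The other cells of $Y_j$ have $m_p=O(t)$, and the remaining cells have $m_p=O(1/t)$.

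We first bound $\lambda_{r+1}$ from below. Let $v$ vanish in one fixed cell of each $X_i$, and let $v^TAv=1$. Summing differences along paths shows that $v=O(t^{-3/2})$ on each $X_i$, that $v=O(1)$ on each $Y_j$, and that $v=O(t^{1/2})$ everywhere. On the $j$th upper channel, $v=v_{q_j}+O(t^{-1/2})$. The two edges that join a leak to its channels act in series with conductance $1-o(1)$. Hence

$$r\sum_jv_{q_j}^2\le1+o(1),\qquad v^TMv=2t^2\sum_jv_{q_j}^2+o(t^2)\le\Bigl(\frac2r+o(1)\Bigr)t^2 .$$

These estimates are uniform in $v$, and we imposed $r$ linear conditions. For large $t$ the Courant–Fischer theorem gives

$$\lambda_{r+1}\ge\frac r{3t^2}. \tag{5.1}$$

Now take any decomposition with at most $k$ subdomains. If some $q_j$ lies in $\Omega_0$, the constant vector on $\Omega_0$ shows that $\gamma=O(t^{-3})$. Otherwise two cells $q_j$ and $q_{j'}$ lie in the same subdomain $\Omega$. There are two cases.

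If $\Omega$ meets two lower channels $X_i$ and $X_{i'}$, let $v$ be the indicator of $X_i$. Then $\mathcal E_\Omega(v)=O(1)$ and $\min_\alpha\sum_{p\in\Omega}m_p(v_p-\alpha)^2\ge t^3/2$. Again $\gamma=O(t^{-3})$.

If $\Omega$ meets at most one lower channel, let $v$ be the indicator of $Y_j$. Then $\mathcal E_\Omega(v)\le2+o(1)$. The cells $q_j$ and $q_{j'}$ give $\min_\alpha\sum_{p\in\Omega}m_p(v_p-\alpha)^2\ge t^2/2$.

For large $t$ we thus have $\gamma\le5/t^2$ in all cases. Together with (5.1) this proves the theorem. $\square$

The grid has $n=16r(k+1)$ cells, so the loss persists with as many as $n/(16r)-1$ subdomains. The theorem concerns the local eigenvalues. It does not say that the deflated iteration itself must be slow for this medium.

The same construction can be placed in any graph with a large complete minor. This gives a characterization.

THEOREM 5.2. *For a class $\mathcal G$ of graphs the following statements are equivalent.*

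(i) *There are $C,c>0$ such that, for all $A$ and $M$ as in section 2.1 with $G\in\mathcal G$ and all $1\le r<n$, some decomposition with at most $Cr$ subdomains satisfies $\gamma\ge c\lambda_{r+1}$.*

(ii) *There is an $s$ such that no graph in $\mathcal G$ has a $K_s$ minor.*

*Proof.* Theorem 4.3 shows that (ii) implies (i).

Suppose that (ii) fails, and let $C,c>0$ be given. Choose $r>15/c$ and $k=\lceil Cr\rceil$. Some $G\in\mathcal G$ contains disjoint connected sets $X_1,\dots,X_r,Y_1,\dots,Y_{k+1}$ such that each $X_i$ is adjacent to each $Y_j$. Give weight $t^3$ to the edges inside each $X_i$ and weight $t$ to those inside each $Y_j$. Give weight $1$ to one edge between each $X_i$ and each $Y_j$. Give all other edges weight $1/t$, and put $a_{p0}=1/t$ for all $p$. Choose $q_j\in Y_j$. Let $m_p=t^3$ on the sets $X_i$, let $m_{q_j}=t^2$, and let $m_p=1/t$ elsewhere.

Let $v$ vanish at one fixed vertex of each $X_i$, with $v^TAv=1$. As in the preceding proof, $r\sum_jv_{q_j}^2\le1+o(1)$ and $v^TMv=t^2\sum_jv_{q_j}^2+o(t^2)$. So (5.1) holds for large $t$. The total weight between $X_i$ and $Y_j$ is $1+o(1)$, and the three test vectors of the preceding proof again give $\gamma\le5/t^2$. Hence every decomposition with at most $k$ subdomains has $\gamma\le15\lambda_{r+1}/r<c\lambda_{r+1}$, and (i) fails. $\square$

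## 6. Conclusions.

We compared the local eigenvalues that govern the standard bound for subdomain deflation and balancing with the global eigenvalues of $M^{-1}A$. The matrices considered have nonpositive off-diagonal entries and nonnegative row sums, and $M$ is diagonal.

On planar graphs, $(1+\varepsilon)r$ connected subdomains can always be chosen so that every local eigenvalue is at least a fixed multiple of $\lambda_{r+1}$. The multiple depends only on $\varepsilon$. So for every two-dimensional medium in this class there are subdomains, nearly minimal in number, on which the local estimate matches eigenvector deflation up to a constant. The classes of graphs with this property are exactly those that exclude a minor, and three-dimensional grids are not among them.

The constant (4.2) is far too small to predict iteration counts, and its exponential dependence on $1/\varepsilon$ may not be necessary. The construction uses the first $r$ eigenvectors through the weights $\nu_p$, so it is not yet a cheap setup procedure. For general graphs and $r$ subdomains, the worst loss lies between order $r$ and order $r^7\log^2n$. We do not know whether the dependence on $n$ can be removed.
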